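# The Order at Which Moment Matrices Reveal the Support of a Quadratic Module

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baldi and Mourrain proved that, at a high enough order of the Moment Matrix (MoM) relaxation, the kernel of a generic moment matrix generates the real radical $J$ of the support of the quadratic module. We determine how high this order must be when the number $n$ of variables, the number $s$ of inequalities and their degree $\delta$ are fixed. For integer coefficients of bit size $\tau$, the worst-case order is $\Theta(\tau)$ if $n\ge2$, $s\ge3$ and $\delta\ge2$, and it is bounded otherwise. The upper bound needs no compactness, regularity or dimension hypothesis. Its constant depends on $(n,s,\delta)$ and is not explicit. We also show that $J$ depends semialgebraically on the inequalities.

As an application, consider an exact MoM relaxation with finitely many minimizers, whose objective satisfies the same bounds on degree and bit size. Its optimal moments of any fixed degree come from measures at most $O(\tau)$ orders after the minimum is reached. A delay of this size can occur for a unique, interior, nondegenerate minimizer.

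## 1 Introduction

Consider $\mathbf g=(g_1,\dots,g_s)$ in $\mathbb R[\mathbf X]=\mathbb R[X_1,\dots,X_n]$, the set $S=\{x\in\mathbb R^n\mid g_i(x)\ge0\ \forall i\}$ and the problem of computing
$$f^*=\inf\{f(x)\mid x\in S\}$$
for a polynomial $f$. We write $S^{\min}$ for the set of minimizers and $\mathbf e_\xi$ for the evaluation at $\xi$. For an ideal $I$, we write $I_k$ for its part of degree $\le k$. The restriction of a linear functional $\sigma$ to $\mathbb R[\mathbf X]_k$ is $\sigma^{[k]}$.

Put $g_0=1$. The quadratic module $Q=\mathcal Q(\mathbf g)$ consists of the sums $\sum_{i=0}^s s_ig_i$ where the $s_i$ are sums of squares. Requiring $\deg s_ig_i\le D$ gives the cone $\mathcal Q_D(\mathbf g)$, whose dual is $\mathcal L_D(\mathbf g)\subset(\mathbb R[\mathbf X]_D)^*$. Lasserre's MoM relaxation of order $d$ [Las01] computes
$$f^*_{\mathrm{MoM},d}=\inf\{\langle\sigma|f\rangle\mid\sigma\in\mathcal L_{2d}(\mathbf g),\ \langle\sigma|1\rangle=1\}.$$
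Let $\mathcal L^{\min}_{2d}(\mathbf g)$ be the set of feasible $\sigma$ with $\langle\sigma|f\rangle=f^*$.

**Definition 1.1** (MoM Exactness, [BM20]). The relaxation is *exact* for $f$ if $f^*_{\mathrm{MoM},d}=f^*$ for large $d$ and if, for each $k$ and all $d$ large enough in terms of $k$, the elements of $\mathcal L^{\min}_{2d}(\mathbf g)^{[k]}$ are truncations of probability measures on $S$.

Baldi and Mourrain study exactness through the ideal
$$J(\mathbf g)=\sqrt[\mathbb R]{\operatorname{supp}Q},\qquad \operatorname{supp}Q=Q\cap-Q .$$
It can be strictly smaller than the vanishing ideal $\mathcal I(S)$. Let $H^k_\sigma$ be the Hankel form $(p,q)\mapsto\langle\sigma|pq\rangle$ on $\mathbb R[\mathbf X]_k$, and call $\sigma\in\mathcal L_{2d}(\mathbf g)$ *generic* if $H^d_\sigma$ has maximal rank. They prove that the generic kernel generates $J(\mathbf g)$ at some order [BM20, th. 2.5].

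**Definition 1.2** (Support Order). We denote by $\operatorname{ord}(\mathbf g)$ the least $d\ge1$ such that $\ker H^d_\sigma$ generates $J(\mathbf g)$ for generic $\sigma\in\mathcal L_{2d}(\mathbf g)$.

We ask how large $\operatorname{ord}(\mathbf g)$ can be. Say that $\mathbf g$ has *format* $(n,s,\delta)$ if all $\deg g_i\le\delta$, and *bit size* $\tau\ge1$ if its coefficients are integers of absolute value at most $2^\tau$.

**Theorem 1.3.** *Fix a format $(n,s,\delta)$.*

1. *There is a constant $C=C(n,s,\delta)$ such that $\operatorname{ord}(\mathbf g)\le C\tau$ for every $\mathbf g$ of bit size $\tau$.*
2. *If $n\ge2$, $s\ge3$ and $\delta\ge2$, then for every integer $\tau\ge1$ some $\mathbf g$ of bit size $\tau$ has $\operatorname{ord}(\mathbf g)>\tau/600$.*
3. *In every other format, $\operatorname{ord}(\mathbf g)$ is bounded, even over real coefficients.*

Kernels of moment matrices were first used to compute zero-dimensional real radicals [LLR08]. For equations and for preorderings one has $J=\mathcal I(S)$, and the effective Positivstellensatz [LPR20] gives certificates whose degree depends only on the format. Theorem 1.3 shows that no such bound exists for general quadratic modules. The flat truncation results of [Nie13; BM20] do not bound the order in terms of the size of the input. The recent sharp forms of Putinar's theorem [Blo+26; ZG26] concern Archimedean modules and a positivity margin, and we assume neither. Decision procedures for the Archimedean property are given in [Can05; Wag09].

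Our proof borrows several ideas. We use ultrapowers to obtain degree bounds, as in [DS84] and [PD01, ch. 8]. The valuations attached to semiorderings come from the local-global principle of Bröcker and Prestel [Brö74; Pre84], applied to quadratic modules in [JP01]; for their study on smooth models see [BS86]. Rational functions with geometrically spaced poles, and the integral estimate of Section 4, go back to Newman [New64]. The new step is to work in the subring of an ultrapower formed by the polynomials of logarithmic degree. Suitable semiorderings of this ring are close enough to orderings to be specialized back to $\mathbb R$.

Section 2 proves the upper bounds, for arbitrary real coefficients. Section 3 applies them to finite semialgebraic sets (Section 3.1) and to the delay between finite convergence and exactness (Section 3.2). Section 4 gives the examples showing sharpness.

## 2 Geometry of the Support

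Fix a format and let $\Omega=(\mathbb R[\mathbf X]_\delta)^s$. A set or a function is *definable* if it is semialgebraic and can be described with integer coefficients. Definable functions need not be continuous. A *graded basis* of an ideal $I$ is a generating set $(b_j)$ such that each $p\in I$ is a sum $\sum b_jq_j$ with $\deg b_jq_j\le\deg p$.

**Theorem 2.1.** *For each format there are $t\in\mathbb N$ and a definable function $\kappa:\Omega\to[2,\infty)$ with the following properties.*

1. *For every $\mathbf g\in\Omega$, the ideal $J(\mathbf g)$ has a graded basis of degree at most $t$.*
2. *If $D\ge k+\log\kappa(\mathbf g)$, then every $\sigma\in\mathcal L_D(\mathbf g)$ vanishes on $J(\mathbf g)_k$.*
3. *For each $k$, the set $\{(\mathbf g,p)\mid p\in J(\mathbf g)_k\}$ is definable.*

The link with the bit size is standard.

**Lemma 2.2.** *If $\kappa:\Omega\to[2,\infty)$ is definable, then $\log\kappa(\mathbf g)=O(\tau)$ for $\mathbf g$ of bit size $\tau$.*

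*Proof.* Describe the graph of $\kappa$ by finitely many integer polynomials $P_j(\mathbf g,Y)$. Its fibre over $\mathbf g$ contains no interval, so $\kappa(\mathbf g)$ is a root of some $P_j(\mathbf g,Y)$ that is not identically zero. This polynomial has integer coefficients of size $2^{O(\tau)}$, and Cauchy's bound applies. ∎

### 2.1 Closed truncated cones

Let
$$\mathcal N_D(\mathbf g)=\overline{\mathcal Q_D(\mathbf g)}\cap-\overline{\mathcal Q_D(\mathbf g)}.$$
By duality, this is the subspace of $\mathbb R[\mathbf X]_D$ annihilated by $\mathcal L_D(\mathbf g)$. These spaces increase with $D$, and [BM20, th. 2.2] gives
$$J(\mathbf g)=\bigcup_D\mathcal N_D(\mathbf g).\tag{1}$$

**Lemma 2.3.** *If $p\in\mathcal N_D$, then $pq\in\mathcal N_{D+\deg q+1}$. If $p^m\in\mathcal N_D$ with $m\ge1$, then $p\in\mathcal N_{2D+1}$.*

*Proof.* We have $r^2\,\overline{\mathcal Q_D}\subset\overline{\mathcal Q_{D+2\deg r}}$, and $q$ is a linear combination of squares of degree at most $\deg q+1$. This proves the first claim.

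For the second, choose $j$ with $m\le2^j<2m$. The first claim gives $p^{2^j}\in\mathcal N_{2D+1}$. Now apply repeatedly $\langle\sigma|p^i\rangle^2\le\langle\sigma|1\rangle\langle\sigma|p^{2i}\rangle$ for $\sigma\in\mathcal L_{2D+1}$. ∎

### 2.2 Tame semiorderings

A *semiordering* of a field $K$ is a quadratic module $T$ with $T\cup-T=K$ and $T\cap-T=\{0\}$. We write $x\le y$ for $y-x\in T$. If $a\in T\setminus\{0\}$, then $1/a\in T$, and $aT$ is again a semiordering. We use the following elementary facts:
$$(a+b)\,ab=a^2b+b^2a,\tag{2}$$
$$0<a<b\ \Longrightarrow\ 0<1/b<1/a,\tag{3}$$
$$a>0\ \Longrightarrow\ \frac{a^2}{1+a^2}\le a\le1+a^2.\tag{4}$$
For (3), the inverse of $1/a-1/b$ is $a+a^2/(b-a)\in T$. The upper bound in (4) holds because $1-a+a^2$ is a sum of squares. Applying it to $1/a$ and using (3) gives the lower bound.

Suppose that $K$ contains a real closed field $R$, and put
$$\mathcal O_T=\{x\in K\mid -N\le x\le N\text{ for some }N\in R\}.$$
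By (2), $x\in\mathcal O_T$ implies $x^2\in\mathcal O_T$. The converse holds because $\pm x\le1+x^2$. Thus $\mathcal O_T$ is an $R$-vector space closed under squaring, hence a ring. By (3) it is a valuation ring, and $1+x\in T$ for all $x$ in its maximal ideal.

**Definition 2.4.** The semiordering $T$ is *tame* (over $R$) if the following holds for all $a\in T\setminus\{0\}$ and all $N\in R$ with $N\ge2$: whenever $u,u'\in K$ lie between $1/N$ and $N$ for the semiordering $aT$, we have $uu'\in aT$.

Orderings are tame. Tameness passes from $T$ to $aT$ and to subfields containing $R$.

**Lemma 2.5.** *Let $T$ be a semiordering of $K\supset R$.*

1. *For each $a\in T\setminus\{0\}$ there is $b\ne0$ with $b\,\mathcal O_{aT}\subset\mathcal O_T$.*
2. *Let $\mathcal O\supset\mathcal O_T$ be a subring of $K$, hence a valuation ring. The image $\bar T$ of $T\cap\mathcal O$ is a semiordering of its residue field. If $T$ is tame, so is $\bar T$.*
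3. *If $T$ is tame and $\mathcal O_T=K$, then $T$ is an ordering.*

*Proof.* (1) If $x\in\mathcal O_{aT}$, then $ax^2\le Na$ for some positive $N\in R$. By (4),
$$\frac{a^2x^2}{1+a^2}\le N(1+a^2).$$
So $b=a/(1+a^2)$ satisfies $(bx)^2\le N$.

(2) The maximal ideal $\mathfrak m$ of $\mathcal O$ lies in that of $\mathcal O_T$. Let $w\in T$ be a unit of $\mathcal O$, and let $x\in\mathfrak m$. Since $0<1/(1+w^2)\le1$, the sum of squares $\pi=w^2/(1+w^2)$ is a unit of $\mathcal O$. Hence
$$w+x\ge\pi(1+x/\pi)\ge0.$$
So the sign of a unit depends only on its residue, and $\bar T$ is a semiordering.

To check tameness, take $\bar a,\bar u,\bar u',N$ as in Definition 2.4. After doubling $N$, all the inequalities are strict. They are then sign conditions on units, so they hold for any lifts $a,u,u'$. Thus $auu'\in T$, and we pass to residues.

(3) By (3), each nonzero $u\in T$ lies between $1/N$ and $N$ for some $N$. Hence $T\cdot T\subset T$. ∎

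### 2.3 Specialization

From now on we denote the points of $\Omega$ by $c$, and the corresponding tuples by $\mathbf g_c$. Fix an ultrafilter $\mathcal U$ on the set $\Omega$. A property holds for *almost all* $c$ if it holds on a member of $\mathcal U$. It holds for *definably almost all* $c$ if it holds on a definable member of $\mathcal U$.

Let $R$ be the field of germs along $\mathcal U$ of definable functions $\Omega\to\mathbb R$. It is real closed. By quantifier elimination, a first-order statement with parameters in $R$ is true in $R$ if and only if its specialization is true in $\mathbb R$ for definably almost all $c$.

For ideals given by finitely many polynomials of bounded degree, membership, primality and the relation $I=I'\cap I''$ are first-order conditions on the coefficients [DS84]. Let $B$ be a finitely generated $R$-domain. Specializing a presentation therefore gives, for definably almost all $c$, an $\mathbb R$-domain $B_c$ in which any given finite set of nonzero elements stays nonzero.

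Two domains with the same fraction field $K$ have a common localization, and this is expressed by finitely many identities. So the field $K_c=\operatorname{Frac}B_c$, together with the specializations of finitely many elements, is independent of the model $B$ for definably almost all $c$.

A tuple $(a_0,\dots,a_r)$ in a field is *strongly anisotropic* if every finite relation $\sum_{i,l}a_iy_{il}^2=0$ has all $y_{il}=0$.

**Proposition 2.6.** *Let $K$ be a finitely generated field over $R$, let $T$ be a tame semiordering of $K$, and let $a_0,\dots,a_r\in T\setminus\{0\}$. Then $(a_{0,c},\dots,a_{r,c})$ is strongly anisotropic in $K_c$ for definably almost all $c$.*

*Proof.* We use induction on the transcendence degree of $K/R$. We may multiply each $a_i$ by a nonzero square. We first find a model $B$ of $K$ and elements $z_1,\dots,z_k\in B$ such that:

- (a) the ideals $(z_1,\dots,z_j)$, $0\le j\le k$, form a strictly increasing chain of primes, ending in a prime $\mathfrak q$;
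- (b) $a_i=u_iz^{e_i}$ with $u_i\in B\setminus\mathfrak q$ and $e_i\in\{0,1\}^k$;
- (c) for each $e$, the tuple $(u_{i,c})_{e_i=e}$ is strongly anisotropic in $\operatorname{Frac}(B/\mathfrak q)_c$ for definably almost all $c$.

If the $z_j\in B$ form a regular system of parameters of a regular local ring $B_{\mathfrak q}$, then (a) holds after inverting one element outside $\mathfrak q$. Let $\mathcal O$ be the subring of $K$ generated by $\mathcal O_T$ and the rings $\mathcal O_{a_iT}$.

*Case $\mathcal O=K$.* This includes transcendence degree $0$. Taking the product of the elements given by Lemma 2.5(1), we find $b\neq0$ with $b\,\mathcal O\subset\mathcal O_T$. Hence $\mathcal O_T=K$, and $T$ is an ordering.

Choose a regular model $B$ containing the $a_i$. By the Artin–Lang theorem there is an $R$-homomorphism $B\to R$ sending all $a_i$ to positive elements. Let $\mathfrak q$ be its kernel, let $z$ be a regular system of parameters at $\mathfrak q$, and put $u_i=a_i$, $e_i=0$. Then (c) holds, because $(B/\mathfrak q)_c=\mathbb R$ and the images of the $u_{i,c}$ are positive.

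*Case $\mathcal O\ne K$.* By resolution of singularities [Hir64], $K$ has a smooth projective model over $R$ on which the zeros and poles of all the $a_i$ lie in a simple normal crossings divisor. The valuation ring $\mathcal O$ dominates a local ring $B_{\mathfrak q}$ of this model. This gives (a) and (b).

We have $\mathfrak q\ne0$ because $\mathcal O\ne K$. So $L=\operatorname{Frac}(B/\mathfrak q)$ has smaller transcendence degree, and it is a subfield of the residue field of $\mathcal O$. Fix $i$. If $e_j=e_i$, then
$$u_iu_j=a_ia_j\,z^{-2e_i}\in a_iT.$$
Since $\mathcal O\supset\mathcal O_{a_iT}$, Lemma 2.5(2) puts the residues of these units in one tame semiordering of $L$. The induction hypothesis applies to them, and dividing by $u_{i,c}$ gives (c).

*Conclusion.* For definably almost all $c$, properties (a) and (b) hold in $B_c$, and (c) holds. Fix such a $c$ and suppose that
$$\sum_{i,l}u_iz^{e_i}y_{il}^2=0$$
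is a nontrivial relation in $B_c$. We may assume that $z_1$ does not divide all the $y_{il}$. Reduction modulo $z_1$ gives a relation among the indices with $e_{i,1}=0$. If this relation is trivial, divide the original one by $z_1$ before reducing. This gives a nontrivial relation among the indices with $e_{i,1}=1$.

Repeating with $z_2,\dots,z_k$, we reach a nontrivial relation modulo $\mathfrak q_c$ among the $u_i$ with a common exponent. This contradicts (c). ∎

### 2.4 Polynomials of logarithmic degree

Call $\ell:\Omega\to\mathbb N$ *moderate* if $\ell\le\log\kappa$ for some definable $\kappa\ge2$. Constants are moderate, and so are sums of moderate functions.

Let $\mathcal A$ be the ring of germs along $\mathcal U$ of arbitrary families $(q_c)$ in $\mathbb R[\mathbf X]$ whose degree is bounded by a moderate function. It is a domain. It contains $R[\mathbf X]$ and the field of germs of all real functions on $\Omega$. The family $(\mathbf g_c)$ defines elements $g_1,\dots,g_s\in R[\mathbf X]$.

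Let $\mathcal M\subset\mathcal A$ consist of the germs $q$ such that, for some moderate $\ell$,
$$q_c\in\overline{\mathcal Q_{\ell(c)}(\mathbf g_c)}\quad\text{for almost all }c.$$
This is a quadratic module of $\mathcal A$ containing the $g_i$. For a moderate $\ell\ge1$ and $q\in R[\mathbf X]$, write $q^\ell\in\mathcal A$ for the germ of $q_c^{\ell(c)}$. Lemma 2.3 gives
$$q^\ell\in\operatorname{supp}\mathcal M\ \Longrightarrow\ q\in\operatorname{supp}\mathcal M.\tag{5}$$
This is the step that requires closed cones. In particular, $I=R[\mathbf X]\cap\operatorname{supp}\mathcal M$ is a radical ideal.

**Proposition 2.7.** *Let $\mathfrak p$ be a minimal prime over $I$. Then $K=\operatorname{Frac}(R[\mathbf X]/\mathfrak p)$ has a tame semiordering containing the classes of $g_1,\dots,g_s$.*

*Proof.* *Construction.* Let $W\subset\mathcal A$ be the multiplicative set generated by the $q^\ell$ with $q\in R[\mathbf X]\setminus\mathfrak p$ and $\ell\ge1$ moderate. Each element of $W$ divides a single such power. By (5), $W$ does not meet $\operatorname{supp}\mathcal M$. Hence the quadratic module $\{m/w^2\mid m\in\mathcal M,\ w\in W\}$ of $W^{-1}\mathcal A$ does not contain $-1$.

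Extend it to a maximal quadratic module without $-1$. Such a module has prime support and induces a semiordering $T$ on the corresponding residue field $F$ [PD01, §5.1]. The kernel of $R[\mathbf X]\to F$ is a prime lying between $I$ and $\mathfrak p$, so it equals $\mathfrak p$. Thus $K\subset F$.

We must show that $T\cap K$ is tame. Let $T'$ be any semiordering of $F$, and let $u,u'\in K$ lie between $1/N$ and $N$ for $T'$, where $N\in R$ and $N\ge2$. It suffices to prove $uu'\in T'$.

*A rational function.* Represent $N$ by a definable function with values $N_c\ge2$, and put $k=\lceil\log_2N_c\rceil$. This is a moderate function of $c$. Define
$$\rho_c(U)=\sum_{j=-k}^{k}\frac{2^j}{4^j+U^2}=\frac{P_c(U)}{P'_c(U)},\qquad P'_c=\prod_{j=-k}^k(4^j+U^2).$$
We have $x\rho_c(x)=\sum_j\psi(x/2^j)$, where $\psi(y)=y/(1+y^2)$. Now $0<\psi(y)\le\min(y,1/y)$ for $y>0$, and $\psi\ge2/5$ on $[1,2]$. Therefore
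$$2/5\le x\rho_c(x)\le4\qquad\text{for }x\in[1/N_c,N_c].$$
By the Markov–Lukács theorem, each of $UP_c-\frac25P'_c$ and $4P'_c-UP_c$ can be written as
$$s_0+s_1\,(U-1/N_c)(N_c-U),\tag{6}$$
where $s_0,s_1$ are sums of two squares, of degree at most $4k+2$. Moreover, each of $P_c$ and $P'_c$ is a positive constant plus two squares.

*Substitution.* Write $u=q/q'$ with $q,q'\in R[\mathbf X]$ and $q'\notin\mathfrak p$. All moderate powers of $q'$ are invertible in $W^{-1}\mathcal A$. Hence $U\mapsto q/q'$ defines a ring homomorphism from germs of univariate families of moderate degree to $F$.

The images $P(u)$ and $P'(u)$ are nonzero sums of squares in $F$, and so is their quotient $\rho(u)$. By (2), $(u-1/N)(N-u)\in T'$. So (6) shows that $w=u\rho(u)$ lies between $2/5$ and $4$ for $T'$. The same holds for $w'=u'\rho(u')$.

The four linear inequalities of the square $[2/5,4]^2$ generate an Archimedean quadratic module of $\mathbb R[Y,Y']$, by (2). Putinar's theorem [Put93] says that such a module contains every polynomial strictly positive on the square, in particular $YY'$. Substituting $w,w'$ gives $ww'\in T'$. Dividing by $\rho(u)\rho(u')$ gives $uu'\in T'$. ∎

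### 2.5 Uniform bounds

*Proof of Theorem 2.1.* Keep the ultrafilter $\mathcal U$, and let $\mathfrak p$ be a minimal prime over $I$. Apply Propositions 2.7 and 2.6 to the tuple formed by $1$ and the $g_i\notin\mathfrak p$. For definably almost all $c$, the ideal $\mathfrak p_c$ is prime, it contains the remaining $g_{i,c}$, and the tuple is strongly anisotropic modulo $\mathfrak p_c$.

For such $c$ the ideal $\mathfrak p_c$ is real. If $q\in\operatorname{supp}\mathcal Q(\mathbf g_c)$, adding representations of $q$ and $-q$ gives a relation. All its terms must vanish modulo $\mathfrak p_c$, so $q\in\mathfrak p_c$. Hence $J(\mathbf g_c)\subset\mathfrak p_c$.

Let $(b_j)$ be a monic Gröbner basis of $I$ for a degree-compatible order, and let $I_c$ be the ideal generated by the $b_{j,c}$. For definably almost all $c$, Buchberger's criterion shows that the $b_{j,c}$ form a Gröbner basis, hence a graded basis. Also $I_c=\bigcap_{\mathfrak p}\mathfrak p_c$, since $I$ is radical. We thus obtain members $E\subset\Omega'$ of $\mathcal U$, with $\Omega'$ definable, and a moderate $\ell$, such that:

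- for $c\in\Omega'$, the $b_{j,c}$ form a graded basis of $I_c$, and $J(\mathbf g_c)\subset I_c$;
- for $c\in E$, all $b_{j,c}$ lie in $\mathcal N_{\ell(c)}(\mathbf g_c)$, so that $J(\mathbf g_c)=I_c$ by (1).

Now let $\mathcal U$ vary. Finitely many of the sets $E$ cover $\Omega$. Otherwise their complements would all belong to one ultrafilter, which also contains its own set $E$. Index a finite cover by $\nu$.

Statement (1) follows, with $t$ the largest degree in these finitely many bases. If $c\in E_\nu$, Lemma 2.3 gives $J(\mathbf g_c)_k\subset\mathcal N_{\ell_\nu(c)+k+1}(\mathbf g_c)$. The function $1+\sum_\nu\ell_\nu$ is moderate, which proves (2). Finally,
$$J(\mathbf g_c)=\bigcap_{\nu:\ c\in\Omega'_\nu}I_{\nu,c}\qquad\text{for every }c\in\Omega,$$
and the right-hand side involves only definable data. This proves (3). ∎

**Corollary 2.8.** *If $2d\ge2k+\log\kappa(\mathbf g)$ and $\sigma\in\mathcal L_{2d}(\mathbf g)$ is generic, then $\ker H^k_\sigma=J(\mathbf g)_k$. In particular, $\operatorname{ord}(\mathbf g)\le t+\lceil\frac12\log\kappa(\mathbf g)\rceil$.*

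*Proof.* The functional $\sigma$ vanishes on $J(\mathbf g)_{2k}$, so $J(\mathbf g)_k\subset\ker H_\sigma^k$. By positivity, $\ker H^k_\sigma\subset\ker H^d_\sigma$.

Let $p\in\ker H^d_\sigma$ and $\eta\in\mathcal L_{2d}(\mathbf g)$. Comparing the ranks for $\sigma$ and $\sigma+\eta$ shows that $p\in\ker H^d_\eta$. Thus $p^2\in\mathcal N_{2d}(\mathbf g)$, and $p\in J(\mathbf g)$ by (1). For the last claim, take $k=t$. ∎

With Lemma 2.2, this proves Theorem 1.3(1). The next result gives Theorem 1.3(3).

**Proposition 2.9.** *If $n=1$, or $s\le2$, or $\delta\le1$, then $\kappa$ can be taken constant.*

*Proof.* Suppose $\delta\le1$. If $S=\emptyset$, Farkas' lemma gives $1\in\mathcal N_1$. Otherwise it shows that the $g_i$ vanishing on $S$ lie in $\mathcal N_1$. They form a graded basis of $\mathcal I(S)\supset J(\mathbf g)$, and Lemma 2.3 concludes.

In the other two cases, repeat the proof of Theorem 2.1 with "moderate" meaning "bounded". Unbounded degrees were needed only to prove tameness in Proposition 2.7. We still obtain a semiordering $T$ of $K$ containing the $g_i$, and it suffices to find an ordering containing them.

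If $n=1$, then $K=R$ or $K=R(X_1)$, and every semiordering of these fields is an ordering [Pre84, §9]. If $s\le2$, we may assume $s=2$. Then $P=\Sigma K^2+g_1\Sigma K^2\subset T$ is a proper preordering, and either $g_2=0$ in $K$ or $-g_2\notin P$. By Artin–Schreier theory, some ordering contains $P$ and $g_2$. ∎

## 3 Applications to Polynomial Optimization

We now bound the orders in the exactness theorems of [BM20]. By Lemma 2.2, the terms $\log\kappa_1$ and $\log\kappa_2$ below are $O(\tau)$ for data of fixed format and bit size $\tau$.

### 3.1 Finite semialgebraic sets

**Theorem 3.1.** *For each format there is a definable $\kappa_1\ge2$ with the following property. If $\dim\mathbb R[\mathbf X]/J(\mathbf g)=0$ and $D\ge k+\log\kappa_1(\mathbf g)$, then*
$$\mathcal L_D(\mathbf g)^{[k]}=\operatorname{cone}(\mathbf e_\xi\mid\xi\in S)^{[k]}.$$
*In particular, for such $\mathbf g$ and every $f$, we have $f^*_{\mathrm{MoM},d}=f^*$ as soon as $2d\ge\deg f+\log\kappa_1(\mathbf g)$.*

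*Proof.* In dimension zero, $J(\mathbf g)=\mathcal I(S)$ [Mar08, cor. 7.4.2]. By Theorem 2.1(1) and Bézout's bound, $|S|\le t^n$. Hence $S$ has interpolation polynomials $u_\xi$ of degree at most $t^n$.

Put $k'=k+2t^n$ and $\kappa_1=3^{2t^n}\kappa$. Every $\sigma\in\mathcal L_D(\mathbf g)$ vanishes on $\mathcal I(S)_{k'}$, so $\sigma^{[k']}=\sum_\xi w_\xi\mathbf e_\xi^{[k']}$ for some real $w_\xi$. Then $w_\xi=\langle\sigma|u_\xi^2\rangle\ge0$. The other inclusion is clear. ∎

### 3.2 From finite convergence to exactness

**Theorem 3.2.** *For each format there is a definable $\kappa_2(f,\mathbf g)\ge2$, defined for $\deg f\le\delta$, with the following property. Suppose that $S^{\min}$ is finite and nonempty, that the MoM relaxation is exact for $f$, and that $f^*_{\mathrm{MoM},d_0}=f^*$. Then*
$$\mathcal L_{2d}^{\min}(\mathbf g)^{[k]}=\operatorname{conv}(\mathbf e_\xi\mid\xi\in S^{\min})^{[k]}\qquad\text{for all }d\ge d_0+k+\log\kappa_2(f,\mathbf g).$$

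*Proof.* Let $\mathbf g'=(\mathbf g,f-f^*,f^*-f)$, which has format $(n,s+2,\delta)$. It is a definable function of $(f,\mathbf g)$ wherever $f^*$ is finite. Put $\kappa_2(f,\mathbf g)=\kappa_1(\mathbf g')$ there, and $\kappa_2=2$ elsewhere. Fix $\xi\in S^{\min}$ and write
$$\hat\sigma=\frac{\sigma+\mathbf e_\xi}{\langle\sigma|1\rangle+1}.$$

We first show that $J(\mathbf g')=\mathcal I(S^{\min})$. Choose $m\ge\deg f$ such that $\mathcal I(S^{\min})$ is generated in degree at most $m$. If $\sigma\in\mathcal L_{2e}(\mathbf g')$ and $e$ is large, then $\hat\sigma\in\mathcal L_{2e}^{\min}(\mathbf g)$. By exactness, $\hat\sigma^{[m]}$ comes from a probability measure on $S$. The mean of $f$ is $f^*$, so this measure lives on $S^{\min}$. Thus $\sigma$ vanishes on $\mathcal I(S^{\min})_m$, and (1) gives $\mathcal I(S^{\min})\subset J(\mathbf g')$. The reverse inclusion is clear.

Next, for $\sigma\in\mathcal L_{2d_0}(\mathbf g)$ we have $\langle\hat\sigma|f\rangle\ge f^*$, that is, $\langle\sigma|f-f^*\rangle\ge0$. Hence $f-f^*\in\overline{\mathcal Q_{2d_0}(\mathbf g)}$.

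Now let $\sigma\in\mathcal L^{\min}_{2d}(\mathbf g)$. The form $q\mapsto\langle\sigma|(f-f^*)q^2\rangle$ is positive semidefinite on $\mathbb R[\mathbf X]_{d-d_0}$ and vanishes at $q=1$. So $\langle\sigma|(f-f^*)q\rangle=0$ whenever $\deg q\le d-d_0$. It follows that $\sigma^{[d-d_0]}\in\mathcal L_{d-d_0}(\mathbf g')$. Theorem 3.1 applied to $\mathbf g'$ gives one inclusion, and the other is clear. ∎

If $Q$ is Archimedean, $S\neq\emptyset$ and the Boundary Hessian Conditions hold at every minimizer, then $S^{\min}$ is finite and the relaxation is exact [BM20, th. 3.3]. Theorem 3.2 therefore applies to all such problems. It bounds the delay after $d_0$, and makes no claim about the size of $d_0$ itself.

## 4 Examples

The examples perturb the classical tuple $(1,X,Y,-XY)$, which is strongly anisotropic although no ordering makes it positive. Let $N=2^\tau$, let $q\in\{1,\,X+Y\}$, and put
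$$g_1=X-X^2-Y^2,\qquad g_2=Y-X^2-Y^2,\qquad g_3=-NXY-q.\tag{7}$$

**Lemma 4.1.** *Regard (7) as a tuple in $n\ge2$ variables. If $1\le d\le\tau/600$, then $H^d_\sigma$ is positive definite for some $\sigma\in\mathcal L_{2d}(\mathbf g)$.*

*Proof.* Suppose not. Then no functional makes the moment matrix and the three localizing matrices all positive definite. Separation gives an identity
$$s_0+s_1g_1+s_2g_2+s_3g_3=0,$$
where the $s_i$ are sums of squares of degree at most $2d$, not all zero. By specializing the other variables, we may assume $n=2$.

Let $x,y\in\Lambda=[N^{-3/7},N^{-2/7}]$. At the points $(\pm x,\pm y)$, the ratios $g_1/X$, $g_2/Y$ and $g_3/(-NXY)$ differ from $1$ by at most $2N^{-1/7}\le1/16$. So the only negative $g_i$ is $g_3$ at $(x,y)$, is $g_1$ at $(-x,y)$, and is $g_2$ at $(x,-y)$. With $F_i=|s_ig_i|$, we get
$$F_3(x,y)=(F_0+F_1+F_2)(x,y),$$
$$F_1(-x,y)\ge F_3(-x,y),\qquad F_2(x,-y)\ge F_3(x,-y).$$
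The first relation forces $s_3\ne0$, and the other two then force $s_1,s_2\ne0$. Since $F_3^2\ge4F_1F_2$ at $(x,y)$, almost everywhere on $\Lambda^2$ we have
$$\frac{F_1(-x,y)}{F_1(x,y)}\cdot\frac{F_2(x,-y)}{F_2(x,y)}\cdot\frac{F_3(x,y)}{F_3(-x,y)}\cdot\frac{F_3(x,y)}{F_3(x,-y)}\ge4.$$
The factors $|g_i|$ contribute at most $(17/15)^4<2$. So the same product with $s_i$ in place of $F_i$ is at least $2$.

We now use Newman's estimate. For every $z\in\mathbb C$,
$$\int_0^\infty\left|\log\left|\frac{x+z}{x-z}\right|\right|\frac{dx}x\le\int_0^\infty\log\left|\frac{x+1}{x-1}\right|\frac{dx}x=\frac{\pi^2}2,$$
by the triangle inequality and rescaling. Factoring a nonzero univariate $p$ of degree at most $2d$ gives
$$\int_0^\infty\left|\log\left|\frac{p(-x)}{p(x)}\right|\right|\frac{dx}x\le\pi^2d.$$

Take the logarithm of the product above, and average over $\Lambda^2$ for the measure $dx\,dy/(xy)$. The logarithmic length of $\Lambda$ is $\tau\log2/7$, so
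$$\log2\le\frac{28\pi^2d}{\tau\log2}.$$
This gives $d>\tau/600$, a contradiction. ∎

**Example 4.2** (One point cut out by three conics). Take $q=X+Y$ in (7), with $n=2$. Then $S=\{0\}$, and $Q$ is Archimedean because $g_1$ defines a disc.

We have $X\in Q$, and Putinar's theorem gives $1/N-X\in Q$. By (2), $X-NX^2\in Q$, and likewise $Y-NY^2\in Q$. Now
$$g_3+(X-NX^2)+(Y-NY^2)+\tfrac N2(X+Y)^2=-\tfrac N2(X^2+Y^2).$$
Hence $J(\mathbf g)=(X,Y)$. By Lemma 4.1, the generic kernel is zero for $1\le d\le\tau/600$. So $\operatorname{ord}(\mathbf g)>\tau/600$.

The ideal $J(\mathbf g)$ still contains $X$ if we add variables or repeat inequalities. This proves Theorem 1.3(2).

For $f=-X^2$ we have $f^*=0$, while $f^*_{\mathrm{MoM},d}<0$ at these orders. So the linear dependence on $\tau$ in Theorem 3.1 is also sharp.

**Example 4.3** (Delayed exactness at a regular minimizer). In three variables, with $N=2^\tau\ge8$, let
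$$g_1=X-X^2-Y^2-Z^2,\qquad g_2=Y-X^2-Y^2-Z^2,\qquad g_3=N(Z-XY)-1,$$
$$f=Z^2\big((4X-1)^2+(4Y-1)^2+(4Z-1)^2\big).$$
The module is Archimedean, and $Z\ge1/N$ on $S$. So the only minimizer is $\xi=(\frac14,\frac14,\frac14)$. All the $g_i$ are positive at $\xi$, and the Hessian of $f$ is positive definite there. Thus the Boundary Hessian Conditions hold and the relaxation is exact. Since $f$ is a sum of squares, $f^*_{\mathrm{MoM},2}=f^*=0$.

Setting $Z=0$ gives (7) with $q=1$. For $2\le d\le\tau/600$, normalize the functional of Lemma 4.1 and compose it with $Z\mapsto0$. We obtain $\sigma\in\mathcal L_{2d}^{\min}(\mathbf g)$ with $\langle\sigma|Z\rangle=0$. Even its moments of degree at most one do not come from a probability measure on $S$. So the delay $O(\tau)$ in Theorem 3.2 cannot be improved.
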